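# The price of enumerating ratios: conditional lower bounds for directed densest subgraph queries

Claude

*Autonomous unpublished manuscript*

**Abstract** The directed densest subgraph (DDS) problem asks for vertex sets $S,T$ that maximize the weight of the edges from $S$ to $T$ divided by $\sqrt{|S||T|}$. Standard algorithms solve one subproblem for each of many guesses of $|S|/|T|$, and much work has gone into pruning these guesses. We show that a polynomial overhead is unavoidable unless *every* join whose predicate is a small Boolean formula can be tested for emptiness in truly subquadratic time. Under this assumption, $(1+\varepsilon)$-approximation on sparse edge-weighted graphs with $n$ vertices has time complexity $(n/\sqrt\varepsilon)^{1\pm o(1)}$, for $\varepsilon=n^{-\theta}$ and every fixed $0<\theta\le2$. Under the same assumption, exact DDS needs $n^{2-o(1)}$ time on weighted graphs and $n^{3/2-o(1)}$ time on unweighted graphs, even when degrees are bounded. The undirected problem, in contrast, is exactly solvable in almost-linear time. Our reduction is deterministic. It combines a recursive parametric cut construction with Diophantine approximation by integer quadratic polynomials.

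**Keywords** Directed graph · Densest subgraph discovery · Fine-grained complexity · Parametric minimum cut

## 1 Introduction

In a directed graph, a dense region has two sides, such as followers and the accounts they follow. Kannan and Vinay [15] therefore measure a pair of vertex sets by $\rho(S,T)=|E(S,T)|/\sqrt{|S||T|}$. The *directed densest subgraph* (DDS) problem is to maximize this quantity, or its edge-weighted version [19].

The undirected densest subgraph can be found with logarithmically many minimum cuts [12], and hence in $m^{1+o(1)}$ time on $m$ edges [9]. The directed objective becomes a cut problem only after the ratio $c=|S|/|T|$ has been guessed.

**Prior works** Charikar [7] solves a linear program (LP) for each of the $O(n^2)$ ratios. Ma, Fang, Cheng, Lakshmanan, Han and Li [18] introduce the *$c$-biased density* and use it to discard whole intervals of ratios. Their exact algorithm examines at most 49 ratios on their datasets. Their worst-case bounds, however, remain $n^2$ ratios for exact answers and $O(\log_{1+\varepsilon}n)$ ratios for approximate ones. This leaves a basic question: *can better pruning, or any other method, make DDS as cheap as a few subproblems on every input?*

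**Contributions** We answer this question negatively under the *nested-loop hypothesis* of Sect. 3.2. It says that testing whether two tables contain a pair of rows satisfying a given small formula takes essentially quadratic time.

1. *A reduction from joins to DDS.* For every fixed $\eta>0$, we encode a join of two $L$-row tables, with a small formula as predicate, in a bounded-degree graph. The graph has $O(L^{1+\eta})$ vertices if edge weights are allowed and $O(L^{4/3+\eta})$ vertices otherwise. This result is unconditional (Theorem 7.1).
2. *The optimal cost of accuracy.* An $m^{1+o(1)}/\sqrt\varepsilon$-time approximation follows easily from the $c$-biased density. Under the hypothesis, no algorithm improves on it polynomially on sparse weighted graphs (Theorem 7.2).
3. *Lower bounds for exact DDS.* Under the hypothesis, exact DDS is polynomially harder than its undirected counterpart, even without weights (Theorem 7.2).

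**Table 1** Bounds on bounded-degree graphs, up to $n^{o(1)}$ factors. The lower bounds assume Hypothesis 3.1, and $\varepsilon=n^{-\theta}$.

| Problem | Lower bound | Upper bound (Lemma 4.1) |
|---|---|---|
| Weighted, $1+\varepsilon$, $0<\theta\le2$ | $n\varepsilon^{-1/2}$ | $n\varepsilon^{-1/2}$ |
| Unweighted, $1+\varepsilon$, $0<\theta\le3/2$ | $n\varepsilon^{-1/3}$ | $n\varepsilon^{-1/2}$ |
| Weighted, exact | $n^2$ | |
| Unweighted, exact | $n^{3/2}$ | |

**Outline** Sections 2 and 3 give background and definitions. Section 4 relates DDS to networks labeled by polynomials. Section 5 states the properties of our recursive networks, and Sect. 6 constructs them. Section 7 derives the lower bounds, and Sect. 8 concludes. Two supporting lemmas are proved in the Appendix (Sect. 9).

## 2 Related work

**Densest subgraph algorithms** Exact DDS algorithms use LPs or flows [7, 16, 18, 19]. Approximation schemes appear in [4, 8, 18, 22]. Recent advances include sparsification for DDS [20] and a linear-time approximation scheme for undirected graphs [14]. We know of no published superlinear time lower bound for DDS, conditional or otherwise.

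**Parametric cuts** Monotone one-parameter cut problems have nested solutions [11]. Carstensen [6] showed that non-monotone ones can have exponentially many breakpoints, and Allman, Lo and McCormick [3] showed the same for two monotone parameters. Reusing a subnetwork over many parameter ranges goes back to such constructions. Counting breakpoints is not enough here, because we need both many ratios and almost-linear work for each. We also use closure constraints [21] and the classical simulation of circuits by geometrically scaled capacities [13].

**Hardness from formulas** Abboud et al. [2] based polynomial lower bounds on the satisfiability of general formulas and branching programs. Our source problem is the Formula-Pair problem of Abboud and Bringmann [1].

## 3 Preliminaries

### 3.1 Problem definition

Let $G$ be a directed graph with $n$ vertices and $m$ edges of positive integer weight. Write $\omega(S,T)$ for the total weight of the edges from $S$ to $T$. An *unweighted* graph is simple and has unit weights. We write $[B]=\{0,\dots,B-1\}$.

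**Definition 3.1** *(DDS)* The density of nonempty sets $S,T$ is $\rho(S,T)=\omega(S,T)/\sqrt{|S||T|}$, and $\rho^*$ is its maximum. A $(1+\varepsilon)$-approximation is a pair of density at least $\rho^*/(1+\varepsilon)$.

### 3.2 The hardness assumption

**Problem 3.1** *(Formula-Pair [1])* The input consists of a left and a right table, each with $L$ rows of at most $\ell$ bits, and an AND/OR/NOT formula $\varphi$ of size at most $\ell$. Decide whether some left row and some right row together satisfy $\varphi$.

**Hypothesis 3.1** *(Nested-loop hypothesis)* There are no constants $\eta,\zeta>0$ for which Problem 3.1 with $\ell\le L^\zeta$ has a bounded-error algorithm running in $O(L^{2-\eta})$ time.

If the hypothesis fails, then Orthogonal Vectors in some polynomial dimension is truly subquadratic. Splitting variables into two halves would also decide satisfiability of $k$-variable formulas of size $2^{o(k)}$ in time $(2-\Omega(1))^k$. Hardness of either problem therefore suffices for our results.

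We do not assume the exponential time hypothesis or its strong form, which recent preprints are reported to refute (see [25, Sect. 6]). A subexponential algorithm for 3-SAT does not by itself contradict Hypothesis 3.1, since the usual translation to 3-SAT introduces a variable for each of the $L^\zeta$ gates.

## 4 From DDS to labeled networks

### 4.1 Biased density

For $t>0$, let $\rho_t(S,T)=2\omega(S,T)/(t|S|+|T|/t)$. This is the $c$-biased density of [18] with $c=t^{-2}$. The following observation sharpens [18, Lemma 5.2] and supplies our upper bound.

**Lemma 4.1** *If $\varepsilon\le1$, and the weights and $1/\varepsilon$ are polynomially bounded, then a $(1+\varepsilon)$-approximation can be found in $(n+m)^{1+o(1)}/\sqrt\varepsilon$ time.*

*Proof* We have $\rho_t(S,T)=\rho(S,T)/\cosh(\ln(t/t'))$, where $t'=\sqrt{|T|/|S|}$. Choose $O(\log n/\sqrt\varepsilon)$ rationals of $O(\log n)$ bits so that every possible $t'$ is within a factor $e^{\sqrt\varepsilon}$ of one of them. For each, maximize $\rho_t$ by binary search and minimum cuts [9, 12]. The best pair found suffices, because $\cosh\sqrt\varepsilon\le1+\varepsilon$. □

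### 4.2 Networks

A pair with $|S|=a$, $|T|=b$ and weight $e$ has density above 2 exactly when $et-at^2-b>0$ for some $t$. For a positive integer $W$, we therefore consider the lattice

$$\Lambda=\{et-at^2-b:\ a,b\in\mathbb Z,\ e\in\tfrac1W\mathbb Z\}.$$

**Definition 4.1** *(Network)* A network has nodes $u$ with *labels* $P_u=e_ut-a_ut^2-b_u\in\Lambda$, and arcs with positive integer capacities. A node set $X$ *violates* an arc $u\to v$ if $u\in X$ and $v\notin X$. It is *closed* if it violates no arc. Its value is

$$\operatorname{val}_t(X)=\sum_{u\in X}P_u(t)-\operatorname{cap}(X),$$

where $\operatorname{cap}(X)$ is the total violated capacity. The network is *$\eta_0$-balanced* if, for every $u$, we have $a_u>0$, and each of $|b_u-a_u|$, $|e_u-2a_u|$ and the total capacity incident to $u$ is at most $\eta_0a_u$.

**Lemma 4.2** (Realization) *There are absolute constants $\Gamma\in\mathbb N$ and $\eta_0\in(0,1)$ with the following property. Given an $\eta_0$-balanced network with $a_{\rm tot}=\sum_u a_u$, one can build in $O(a_{\rm tot})$ time a bounded-degree directed graph with $O(a_{\rm tot})$ vertices and weights in $\frac1W\mathbb Z\cap(0,3\Gamma]$ such that:*

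1. *if $\operatorname{val}_t(X)\le0$ for all $t$ and $X$, then $\rho^*\le2\Gamma$;*
2. *if $\operatorname{val}_t(X)\ge g>0$ for some closed $X$ and $t\in[1,2]$, then $\rho^*\ge2\Gamma(1+g/(8a_{\rm tot}))$.*

*If $W=1$, the graph can be taken unweighted.*

The proof is in Sect. 9.1.

## 5 The reduction framework

The construction rests on the identity $-z^2+(2dz-d^2)=-(z-d)^2$. By selecting nodes whose labels add up to $2dz-d^2$, a set moves the peak of a large parabola to one of $B$ positions $d$. At no cost, it will also select one of $B$ subnetworks $s$, which repeats the process at a finer scale.

After $r$ levels, the digits $s$ address a left row and the digits $d$ address a right row. There are $B^{2r}$ outcomes but only $B^r$ leaves, because each subnetwork serves all values of $d$. The difficulty is that labels must lie in $\Lambda$ and must have curvature. A subnetwork therefore has to be retuned for each $d$, and the network must do this itself.

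### 5.1 Parameters and rounding

Fix an integer $r\ge1$. Let $B$ be a sufficiently large power of two, and let $Q=c_0B$ for a large absolute power of two $c_0$. Put

$$\gamma=B^{-5},\qquad\delta=B^{-20},\qquad\tau_p=\delta Q^{-p}\quad(-1\le p\le r).$$

In the *weighted case*, let $W=1/\tau_r$ and $H=64$. In the *unweighted case*, let $W=1$, and let $H$ be $B^3\tau_r^{-1/3}$ rounded up to a power of two. In both cases, put

$$M=H/\delta,\qquad\mu_0=M/\delta,\qquad A=\mu_0/(\delta\tau_r).$$

Let $\ell=\lceil B^\zeta\rceil$. Constants may depend on $r$ unless called absolute. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\ell^{O(1)}$, with exponents depending only on $r$. We choose $\zeta=\zeta(r)>0$ so small that all hidden factors are at most $\sqrt B$.

A function is *simple* if each output bit has a formula of size $\tilde O(1)$, constructible in $\tilde O(1)$ time. Such formulas can be given depth $O(\log\ell)$ [23]. Arithmetic on $O(\log B)$-bit numbers, including division, is simple [5]. So is a composition of constantly many simple functions.

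For a polynomial $P$ of degree at most two, let $\|P\|_{t_0,\tau}$ be the Euclidean norm of $(P(t_0)/\tau,\,P'(t_0),\,P''/2)$. If $|t_1-t_0|\le\tau\le1$ and $\tau'\le\tau$, Taylor's formula gives

$$|P(t_1)|\le2\tau\|P\|_{t_0,\tau},\qquad\|P\|_{t_1,\tau}\le3\|P\|_{t_0,\tau'}.\tag{5.1}$$

In dimension three, the LLL algorithm [17] finds in polynomial time a basis whose norms have product at most $3\det\Lambda$. Its longest vector is at most twice as long as the longest of any three independent lattice vectors.

**Definition 5.1** *(Frame)* A frame for $(t_0,\tau_p)$ is a basis $f_1,f_2,f_3$ of $\Lambda$ with $\prod_l\|f_l\|\le3\det\Lambda$ and $\max_l\|f_l\|\le H$, measured in $\|\cdot\|_{t_0,\tau_p}$.

By Cramer's rule, a frame satisfies

$$|c_l|\,\|f_l\|\le3\,\|c_1f_1+c_2f_2+c_3f_3\|.\tag{5.2}$$

Call $t_0$ *good* if the LLL basis for $(t_0,\tau_r)$ has norms at most $H/6$. By (5.1), LLL then finds a frame for every $(t_1,\tau_p)$ with $|t_1-t_0|\le\tau_p$.

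**Lemma 5.1** *All but an $o(1)$ fraction of the multiples of $\tau_r$ in $[1,2]$ are good.*

The proof is in Sect. 9.2.

Given a frame, write $y=t-t_0$. Let $\lfloor P\rceil\in\Lambda$ be obtained by rounding the coordinates of $P$ in the frame. The error has norm at most $2H$.

A *target* at level $p$ is a polynomial $N=w+\beta y-\mu y^2$ with $w\in M\tau_p\mathbb Z$ and $\beta,\mu\in M\mathbb Z$. We call $w,\beta,\mu$ its *constant*, *slope* and *mass*, and $w+\beta y$ its *affine part*. Define

$$R(N)=\frac w{M\tau_p}\lfloor M\tau_p\rceil+\frac\beta M\lfloor My\rceil-\frac\mu M\lfloor My^2\rceil\in\Lambda.$$

The map $R$ is additive, and

$$\|R(N)-N\|\le3\delta\|N\|.\tag{5.3}$$

Additivity will let us compute the total rounding error of a large node set from its total target.

### 5.2 The invariant

**Definition 5.2** *(Context)* A level-$p$ context $\pi$ consists of the following data.

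1. A *center* $t_\pi\in[1,2-\tau_p]$ that is a multiple of $\tau_r$, and a frame for $(t_\pi,\tau_p)$. We put $y=t-t_\pi$ and call $|y|\le\tau_p$ the *window*.
2. A *background* $Z=-Ay^2+\mathcal E\in\Lambda$, where $|\mathcal E|\le\gamma A\tau_p^2$ on the window and $|\mathcal E''|\le(p+1)B\delta A$.
3. A *slot* for each nonempty string $(d_{p+1},\dots,d_q)$ over $[B]$ with $q\le r$. It is either blank or holds a frame for $(t_\pi+\sum_kd_k\tau_k,\ \tau_q)$.
4. A left and a right table indexed by $[B]^{r-p}$, whose rows may be blank. A right row is blank whenever a prefix of its index has a blank slot.

The context is *positive* if some nonblank left and right rows satisfy $\varphi$, and *negative* otherwise.

A context has $\tilde O(B^{r-p})$ bits. Negative contexts exist at every level: take a center with a frame, set $Z=\lfloor-Ay^2\rceil$, and leave all slots and rows blank. We write $\mathcal E_{\rm aff}$ for the affine part of $\mathcal E$ in $y$. Its norm at $(t_\pi,\tau_p)$ is $O(\gamma A\tau_p)$.

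**Theorem 5.1** *For each $0\le p\le r$, there is a network $\mathcal N_p$ with a root $o$, level-$p$ targets $N_u=w_u+\beta_uy-\mu_uy^2$, and labels $P_u^\pi\in\Lambda$ that are simple functions of the level-$p$ context $\pi$. Only the labels depend on $\pi$. The following properties hold.*

- **(P1)** *$\sum|w_u|\le A\tau_p^2/20$, $\ \sum|\beta_u|\le A\tau_p/20$, $\ \sum\beta_u=0$, $\ \sum\mu_u=\tilde O(A\tau_p)$, and $\mu_o=A\tau_p$.*
- **(P2)** *Every node has $\mu_u=\tilde\Omega(\mu_0)$, $\ \|N_u\|_{t_\pi,\tau_p}=\tilde O(\mu_u/\gamma)$, and incident capacity $O(\mu_u/B)$. If $\beta_u\ne0$, then $|\beta_u|=A\tau_q$ for some $q\le r$, and $\mu_u=\Theta(|\beta_u|\log B)$.*
- **(P3)** *$\|P_u^\pi-N_u\|_{t_\pi,\tau_{p-1}}=\tilde O(\gamma\mu_u)$.*
- **(P4)** *If $\pi$ is negative, then $Z(t)+\operatorname{val}_t(X)\le0$ for all $X\ni o$ and all $t$ in the window. If $\pi$ is positive, then this quantity is at least $\gamma A\tau_r^2/2$ for some closed $X\ni o$ and some $t$ in the window.*

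Note that (P3) uses the coarser scale $\tau_{p-1}$.

*Proof for $p=r$* Use a single node with $N_o=-A\tau_ry^2$ and

$$P_o^\pi=R(N_o\pm\gamma A\tau_r^2)-\lfloor\mathcal E_{\rm aff}\rceil,$$

taking the plus sign exactly when $\pi$ is positive. This label is simple because $\varphi$ is, and (P1)–(P3) are immediate. On the window, $Z+P_o^\pi=-Ay^2\pm\gamma A\tau_r^2+O(B\delta A\tau_r^2)$, which gives (P4). □

## 6 The recursive construction

We now build $\mathcal N_p$ from $\mathcal N_{p+1}$. Throughout this section,

$$\tau=\tau_{p+1},\qquad U=A\tau^2,\qquad z=y/\tau,\qquad\|\cdot\|=\|\cdot\|_{t_\pi,\tau_p}.$$

A node with target $N$ has label $R(N)$, with three exceptions described below: the root, digit nodes and sensors. Freely chosen masses and constants are rounded up to multiples of $M$ and $M\tau_p$, respectively. They are much larger than these units, so the estimates are unaffected.

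### 6.1 Chains, cells and links

Create three chains of arcs,

$$o=C_0\leftarrow\dots\leftarrow C_{B-1},\qquad I_1\leftarrow\dots\leftarrow I_{3B},\qquad J_1\leftarrow\dots\leftarrow J_{3B}.$$

For each $\sigma\in[B]$, create a *cell*. It contains a copy of $\mathcal N_{p+1}$, whose nodes and arcs we call *old*, together with the digit nodes and circuit defined below. For an old node, the symbols $N_u,w_u,\beta_u,\mu_u$ refer to its target in $\mathcal N_{p+1}$.

Every node $u$ of cell $\sigma$ gets the *confining arcs* $u\to C_\sigma$ and, if $\sigma<B-1$, $C_{\sigma+1}\to u$. We also add an arc from $C_\sigma$ to the old root of cell $\sigma$.

A closed set containing $o$ meets the chains in prefixes $C_0,\dots,C_s$, $\ I_1,\dots,I_i$ and $J_1,\dots,J_j$. Cells below $s$ are full, and cells above $s$ are empty. We call cell $s$ *active* and put

$$d_1=i-s-B,\qquad d_2=s+B-j.$$

The set is *in state $(s,d)$* if $d_1=d_2=d\in[B]$. Every $(s,d)\in[B]^2$ arises from exactly one triple $(s,i,j)$.

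Some cell nodes have a *drift* $\kappa_u$. An old node has $\kappa_u=-\beta_u\tau$, and Sect. 6.3 assigns the only other nonzero drifts.

If $\kappa_u>0$, create $3B$ *links* outside the cell. Link $\alpha$ has arcs to $u$ and $I_\alpha$, and target $|\kappa_u|-(\gamma\mu_u/B)y^2$. If $\kappa_u<0$, do the same with $J_\alpha$. In either case, *shift* the constant of $u$ in cell $\sigma$ by $-|\kappa_u|(\sigma+B)$.

A link is *available* if the heads of both its arcs are present. In the active cell, the shift and the available links add $\kappa_ud_1$ to the constant of $u$ when $\kappa_u>0$, and $\kappa_ud_2$ when $\kappa_u<0$.

### 6.2 Retuning the old nodes

For each state, define

$$Z_{s,d}=Z-\lfloor\mathcal E_{\rm aff}\rceil+R\big(U(2dz-d^2)-\mu(s,d)y^2\big).\tag{6.1}$$

Here $\mu(s,d)=\tilde O(A\tau_p)$ is a multiple of $M$, independent of $\pi$, that will be fixed in Sect. 6.4.

**Lemma 6.1** *$Z_{s,d}$ satisfies the conditions on a level-$(p+1)$ background centered at $t_\pi+d\tau$.*

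*Proof* By (5.3), $Z_{s,d}+A(y-d\tau)^2$ equals $(\mathcal E''/2-\mu(s,d))y^2$ plus a polynomial of norm $\tilde O(\delta A\tau_p)$. On the whole window of $\pi$, its absolute value is $\tilde O(B\delta A\tau_p^2)\le\gamma U$. Its second derivative differs from $\mathcal E''$ by $\tilde O(\delta A)\le B\delta A$. □

If slot $d$ is not blank, we obtain a level-$(p+1)$ context $\pi_{s,d}$. It has center $t_\pi+d\tau$, the frame in slot $d$, and background $Z_{s,d}$. It inherits the left rows whose indices begin with $s$, and the right rows and deeper slots whose indices begin with $d$. Thus $\pi$ is positive exactly when some $\pi_{s,d}$ exists and is positive.

For an old node $u$, obtain $\bar N_u$ from $N_u$ by rounding $w_u$ to a multiple of $M\tau_p$. Let $N_u^{s,d}$ be the sum of $\bar N_u$, its shift in cell $s$, and the targets of its available links in state $(s,d)$ when $u$ is present. Then

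$$\|R(N_u^{s,d})-N_u(y-d\tau)\|=\tilde O(\gamma\mu_u).\tag{6.2}$$

Indeed, the drift supplies the term $-\beta_ud\tau$ exactly. Rounding $w_u$ costs at most $M$, the link masses cost $O(\gamma\mu_u)$, and recentering $\mu_uy^2$ costs $O(\tau_p\mu_u)$. Applying $R$ costs $\tilde O(\delta\mu_u/\gamma)$.

Define the *remainder* $V_u\in\Lambda$ as follows.

- If slot $d$ is not blank, let $V_u=P_u^{\pi_{s,d}}-R(N_u^{s,d})$.
- If it is blank, let $V_u=0$, except that the old root receives $R(-\Pi)$. Here $\Pi=\tilde\Theta(\gamma A\tau\tau_p)$ has a sufficiently large hidden factor.

By (P3), (5.1) and (6.2), we can fix $\lambda_u=\tilde O(\gamma\mu_u)$ with $\lambda_u\ge\max(\gamma\mu_u,3\|V_u\|)$ for all contexts and states.

Write the frame coordinates of $V_u$ in signed binary:

$$V_u=\sum_{l=1}^3\sum_{k\in[K]}\chi_{l,k}2^kf_l,\qquad\chi_{l,k}\in\{-1,0,1\}.$$

Nonzero lattice vectors have norm $\Omega(\tau_r)$, so $K=O(\log B)$ suffices. By (5.2), every nonzero term has norm at most $\lambda_u$.

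For each $l$, $k$ and $\chi\in\{-1,0,1\}$, create a *digit node* with an arc to $u$ and target

$$D_u=10\lambda_u\tau_p-\frac{\mu_u}{10K}y^2.$$

Its label is $R(D_u)+\chi2^kf_l$, where the last term is omitted if $2^k\|f_l\|>\lambda_u$. On the window, this label lies in $(0,13\lambda_u\tau_p]$.

The new target of $u$ is $\bar N_u-3KD_u$ plus its shift, so $u$ keeps at least half of its mass. Call the digit nodes with $\chi=\chi_{l,k}$ *selected*. In state $(s,d)$, the labels of $u$, its available links and its selected digit nodes add up to

$$R(N_u^{s,d})+V_u.\tag{6.3}$$

When slot $d$ is not blank, this is exactly $P_u^{\pi_{s,d}}$.

### 6.3 Selecting the digits

Each cell $\sigma$ contains a circuit that determines the selected digit nodes. It has three kinds of inputs:

- the *threshold bits* $[d\ge\alpha]$ for $1\le\alpha<B$;
- the bits of $\pi$, omitting left rows whose indices do not begin with $\sigma$;
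- constants, including $\sigma$ and the list of all pairs $(d,\mu(\sigma,d))$.

The circuit has three stages. The first computes the bits $[d=\alpha]$. The second uses multiplexers $\bigvee_\alpha([d=\alpha]\wedge x_\alpha)$ to obtain $d$, $\mu(\sigma,d)$, and all slots and right rows beginning with $d$. The third has one formula per digit node, stating whether it is selected. These formulas are simple by (6.1) and the induction hypothesis. All cells have the same wiring.

We use OR gates and negations. A wire consists of two nodes, its *true* and *false rails*, and negation exchanges them. Each digit node gets an arc to the rail stating that it is selected.

Working backward from the outputs, give each wire a *strength* $h$. It is the sum of $\gamma\mu_0\tau_p$, four times the strengths of the gates it feeds, and $20\lambda_u\tau_p$ for each digit node it controls, where $u$ is the corresponding old node. A gate has the strength of its output wire. All nodes of a gate or input of strength $h$ have mass

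$$\mu=\mu_0+\frac h{\gamma\tau_{p-1}}\le\frac{2h}{\gamma\tau_p}.\tag{6.4}$$

The third stage has depth $O(\log\ell)$, so its strengths total $\tilde O(\gamma\tau_p\sum\mu_u)=\tilde O(\gamma BU)$. The same bound holds for all multiplexer outputs together, and for each threshold bit. We raise the strengths of the threshold bits to a common value $h_*=\tilde O(\gamma BU)$ with $h_*\ge\gamma BU$.

Each multiplexer has $O(B)$ inputs, so all strengths together total $\tilde O(\gamma B^2U)$. The circuit has $\tilde O(A\tau/\mu_0)$ nodes, because this bounds both the number of old nodes and the length of $\pi$. By (6.4), its total mass is $\tilde O(A\tau)$.

All circuit nodes have slope zero. Their remaining data are as follows.

- *OR gates.* A gate with inputs $x_1,\dots,x_q$ has *guards* $g_1,\dots,g_{q+1}$ of constant $2h$, and two output rails of constant $-h$. Guard $g_k$ has arcs to the false rails of $x_1,\dots,x_{k-1}$. For $k\le q$, it also has arcs to the true rails of $x_k$ and of the output. Guard $g_{q+1}$ has an arc to the false output rail.
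- *Threshold bits.* The true rail of $[d\ge\alpha]$ has constant $h_*(1-2\alpha)$ before shifting, and drift $2h_*$. The false rail has the opposite constant and drift. Together with their links, the rails have constants $\pm h_*(2d-2\alpha+1)$ in state $(s,d)$.
- *Other inputs.* Their rails are *sensors*. They have target $-\mu y^2$ and labels $R(\pm h-\mu y^2)$, with the plus sign on the correct rail.

The *correct set* of the active circuit contains the correct rail of every wire. In each gate, it contains the guard of the first true input, or $g_{q+1}$ if there is none.

**Lemma 6.2** *Fix a state $(s,d)$ and a point of the window, and count each threshold rail together with its available links. Take a set of nodes of the active circuit that violates no arc of the circuit. Add any unselected digit nodes whose controlling rails are present. The total label is at most that of the correct set.*

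*Proof* By (5.3) and (6.4), labels differ from the stated constants by $O(\delta h/\gamma)\le h/10$, where the stated constants of sensors are $\pm h$. Within a gate, all guards have the same label, as do the two rails. Call a wire *faulty* if its wrong rail is present.

We compare each input and each gate with its part of the correct set. An input gains nothing, and it loses at least $0.9h$ if it is faulty. We claim that a gate with $k$ faulty inputs gains at most

$$3.2hk-0.9h\cdot[\text{its output is faulty}].$$

If two guards are present, the input belonging to the earlier one has both rails present. So at most $k+1$ guards are present, and they gain at most $2.1hk$. Omitting the correct output rail gains at most $1.1h$. This proves the claim for $k\ge1$.

If $k=0$, only the correct guard can be present. Omitting the correct rail then forces the loss of that guard, which is worth at least $1.9h$. The claim follows in this case too.

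Now sum these bounds. Since $0.9\cdot4\ge3.2$, each faulty wire leaves a net loss of at least $18\lambda_u\tau_p$ per digit node it controls. An unselected digit node requires a faulty wire and contributes at most $13\lambda_u\tau_p$. □

Counting links, and counting $+h$ for each correct sensor, the constants of the correct set total

$$\psi(d)=\psi_0+h_*\sum_{\alpha=1}^{B-1}|2d-2\alpha+1|,$$

where $\psi_0$ depends only on the strengths. We use this formula for all integers $|d|\le3B$. Then $|\psi(d)|=\tilde O(\gamma B^3U)=o(U)$, and the second differences of $\psi$ lie in $[0,4h_*]$.

### 6.4 Balancing the states

Let $\kappa^+$ and $\kappa^-$ be the sums of $|\kappa_u|$ over the positive and the negative drifts of one cell. By (P1), $\kappa^++\kappa^-\le U/20+4Bh_*\le U/10$.

Let $w_{\rm cell}$ be the sum of the constants of a cell before shifting. The old constants have absolute sum at most $U/20$. Their rounding, the digit terms and the circuit contribute $o(U)$, so $|w_{\rm cell}|\le U$. The slopes in a cell sum to zero. Hence the full cells and their available links have total affine part

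$$\Psi(s,i,j)=\sum_{\sigma<s}\big(w_{\rm cell}+\kappa^+(i-\sigma-B)+\kappa^-(j-\sigma-B)\big).$$

We want the remaining constants to add up to

$$F(s,i,j)=-\tfrac U2(d_1^2+d_2^2)-U\operatorname{dist}(d_1,[B])-\psi(d_1)-\Psi(s,i,j).$$

This is a function of $(s,i)$ plus a function of $(s,j)$. Its mixed differences in both pairs lie in $[U/2,3U]$.

Give the root the constant $F(0,0,0)$. Give the other chain nodes the successive differences of $F$ along the three coordinate axes. For each $\sigma\ge1$ and each $\alpha$, create a *pair node* with arcs to $C_\sigma$ and $I_\alpha$, and another with arcs to $C_\sigma$ and $J_\alpha$. Their constants are the corresponding mixed differences. The constants of the present chain nodes and the available pair nodes then telescope to $F(s,i,j)$.

Each $I_\alpha$ has slope $A\tau$, each $J_\alpha$ has slope $-A\tau$, and the other chain and pair nodes have slope zero. Pair nodes have mass $A\tau/B$. Chain nodes other than the root have mass $A\tau\log B$. The root has mass $A\tau_p$, and its label is $R(N_o)-\lfloor\mathcal E_{\rm aff}\rceil$.

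Consider the present chain nodes, the available pair nodes, and the full cells with their available links. Since $i-j=d_1+d_2$, the sum of $-Ay^2$ and their affine parts is

$$-\tfrac U2\big((z-d_1)^2+(z-d_2)^2\big)-U\operatorname{dist}(d_1,[B])-\psi(d_1).\tag{6.5}$$

In state $(s,d)$, let $X_{s,d}$ consist of these nodes together with the correct set of the active circuit and its available links. Define $\mu(s,d)$ as the total mass of $X_{s,d}$.

This definition is not circular. The hidden factors in $\Pi$ and $\lambda_u$ depend only on (6.2) and the bounds for $\mathcal N_{p+1}$. The wiring and strengths do not depend on the values of the constant inputs, and neither does the mass of the correct set.

In a full cell, the terms $\chi2^kf_l$ cancel over $\chi$, and the terms $\pm h$ cancel within each pair of sensors. Additivity of $R$ therefore gives the exact identity

$$Z+\sum_{u\in X_{s,d}}P_u^\pi=Z_{s,d}.\tag{6.6}$$

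**Capacities** Old arcs keep their capacities. The chain arcs and the arcs from $C_\sigma$ to the old root of cell $\sigma$ are *heavy* and have capacity $B^{-10}A\tau$. Every other new arc has an *owner*, and its capacity is $B^{-10}$ times the owner's mass. A confining arc is owned by its cell node. The remaining arcs are owned by their tails, which are new links, pair nodes, guards or digit nodes.

### 6.5 Proof of Theorem 5.1

All new labels are simple. Each uses only the center, the frame, the background and at most one further bit of $\pi$.

*Property (P1).* The absolute constants of a cell and its links total at most $BU$. The root has constant $O(B^2U)$, the other chain nodes have constants $O(BU)$, and pair nodes have constants $O(U)$. The total is $O(B^2U)$ with an absolute implied constant. It is at most $Q^2U/20=A\tau_p^2/20$ for large $c_0$.

The slopes sum to zero, and their absolute values total at most $7BA\tau\le A\tau_p/20$. Each cell with its links has mass $\tilde O(A\tau)$. The chain and pair nodes have total mass $\tilde O(BA\tau)$.

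*Property (P2).* Old nodes keep half of their mass, and digit nodes have mass $\tilde\Omega(\mu_u)$. All other new masses are at least $\mu_0$, because $A\tau_r=B^{20}\mu_0$. The condition on slopes is preserved for old nodes and holds for the chains by definition.

For links of old nodes, the ratio of target norm to mass is $O(1/\gamma)$. For links of threshold rails it is $O(B^2)$, and for the other new nodes it is $O(1)$. The target norm of an old node grows by at most $O(\mu_u)$.

For the capacity bound, sum the masses of the owners of the new arcs at a node of mass $\mu$, with multiplicity.

- At a chain node, the sum is $\tilde O(A\tau_p)=\tilde O(B\mu)$.
- At an old node, link, pair node, guard or digit node, it is $O(B\mu)$.
- At a rail of strength $h$, each gate it feeds contributes at most $B+1$ guards, and the strengths of these gates total at most $h$. By (6.4) and $\lambda_u\ge\gamma\mu_u$, the whole sum is $O(Bh/(\gamma\tau_p))=O(B^2\mu)$.

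Multiplying by $B^{-10}$ and adding the heavy arcs gives the required bound.

*Property (P3).* For labels $R(N)$, use (5.3) and (P2). A digit node has the additional error $\lambda_u$, which is $\tilde O(\gamma)$ times its mass. The root has the additional error $O(\gamma A\tau_p)$. A sensor has the additional error $h/\tau_{p-1}+O(\delta\mu)=O(\gamma\mu)$, by (6.4).

By (5.1), properties (P2) and (P3) imply that every node of mass $\mu$ satisfies

$$|P_u^\pi(t)|\le B^{-14}\mu\quad\text{on the window.}\tag{6.7}$$

*Property (P4), negative contexts.* Suppose that $Z(t)+\operatorname{val}_t(X)>0$ for some $X\ni o$ and some $t$ in the window. We derive a contradiction in three steps.

*Step 1: satisfy the new arcs.* By (6.7), the background and all labels together contribute $\tilde O(B^{-13}A\tau)$. So $X$ violates no heavy arc, and $s,i,j$ are defined.

Fill the cells below $s$. Empty the cells above $s$ and remove their links. Then remove each new link, pair node, guard or digit node that still violates an outgoing arc. By (6.7), each change is paid for by a violated arc owned by the changed node, or by the cell node to which a removed link is attached. No new violation remains.

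Next add all available links and pair nodes. Each has constant $w>0$ and mass $\tilde O(w/\tau_p)$, so its label is positive on the window. The value has not decreased. Only old arcs of the active cell can now be violated, and its old root is present.

*Step 2: identify the state.* Replace $Z$ by $-Ay^2$ and every label by the affine part of its target. By (P1) and (P3), this lowers the total by at most $\tilde O(\gamma A\tau_p\tau_{p-1})=o(U)$.

Let $D=\max(|z-d_1|,|z-d_2|)$. For an old node of the active cell, the slope, shift and links contribute $\beta_u\tau(z-d_1)$ or $\beta_u\tau(z-d_2)$. By (P1) for $\mathcal N_{p+1}$, these terms and the old constants total at most $(1+D)U/20$. All other terms from the active cell total $o(U)$. With (6.5), we obtain

$$0<-\frac{D^2}2+\frac{1+D}{20}-\operatorname{dist}(d_1,[B])+o(1).$$

This forces $D<1/2$ and $d_1\in[B]$. Since $d_1,d_2$ are integers, $X$ is in some state $(s,d)$, and $|y-d\tau|<\tau/2$.

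*Step 3: descend.* Let $Y$ be the set of old nodes of the active cell that lie in $X$. Selected digit nodes have positive labels, so Lemma 6.2, (6.3) and (6.6) give

$$Z(t)+\operatorname{val}_t(X)\le Z_{s,d}(t)+\sum_{u\in Y}\big(R(N_u^{s,d})+V_u\big)(t)-\operatorname{cap}(Y),\tag{6.8}$$

where $\operatorname{cap}(Y)$ is taken in $\mathcal N_{p+1}$. If slot $d$ is not blank, then $\pi_{s,d}$ is negative, and the right side is nonpositive by induction.

If slot $d$ is blank, take any negative level-$(p+1)$ context, and evaluate its background and labels at offset $y-d\tau$ from its center. There, the background plus the value of $Y$ is nonpositive. By Lemma 6.1, (6.2) and (P3), the right side of (6.8) without $R(-\Pi)$ differs from this quantity by $\tilde O(\gamma A\tau\tau_p)$. Since $R(-\Pi)\le-\Pi/2$ on the window, our choice of $\Pi$ makes the right side negative. Both cases contradict the assumption.

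*Property (P4), positive contexts.* Choose $(s,d)$ with $\pi_{s,d}$ positive, and take a closed set $Y$ and a point $t$ from the induction hypothesis. Let $X$ consist of $X_{s,d}$, the copy of $Y$ in cell $s$, and the available links and selected digit nodes of that copy. Then $X$ is closed, $t$ lies in the window of $\pi$, and (6.8) holds with equality. □

## 7 Lower bounds for DDS

**Theorem 7.1** (Reduction) *For every integer $r\ge1$, there is $\zeta>0$ such that the following holds for all sufficiently large powers of two $B$. A Formula-Pair instance with at most $B^r/2$ rows per table and $\ell\le B^\zeta$ can be transformed, deterministically and in $O(n_0)$ time, into a bounded-degree directed graph with $O(n_0)$ vertices. One may choose either*

1. *integer weights $O(B^{r+20})$ and $n_0=B^{r+80}$; or*
2. *an unweighted graph and $n_0=B^{4r/3+90}$.*

*There is an integer $\rho_0$, depending only on $r$, $B$ and this choice, such that $\rho^*\le\rho_0$ if the answer is no, and $\rho^*\ge(1+B^{-2r-46})\rho_0$ if the answer is yes.*

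*Proof* By Lemma 5.1 and averaging, there is a multiple $t_*\in[1,1+\eta_0/4]$ of $\tau_r$ such that $t_*+\sum_kd_k\tau_k$ is good for at least half of the strings $(d_1,\dots,d_r)$. To find it, test all multiples of $\tau_r$ in $[1,2]$ and sum the results over one digit at a time. This takes $\tilde O(B/\tau_r)$ time.

Place the right rows at good strings, and compute frames for all their prefixes. Place the left rows arbitrarily, and set $Z=\lfloor-Ay^2\rceil$. This gives a level-0 context centered at $t_*$ that is positive exactly when the answer is yes.

Label $\mathcal N_0$ with this context, and add $Z$ to the root label. By (P2) and (P3), every other label has the form $q_0+q_1y-a_uy^2$, where $a_u\sim\mu_u$, $|q_0|\le B^{-14}\mu_u$ and $|q_1|=O(\mu_u/\log B)$. Its maximum is therefore at most $\mu_u/\log B$. Add an arc $u\to o$ of capacity $\lceil\mu_u/\log B\rceil$.

The root has $a_o\sim A$, while its other coefficients in $y$ and its incident capacity are $o(A)$. Thus every node has $b_u=(t_*^2+o(1))a_u$ and $e_u=(2t_*+o(1))a_u$. The network is $\eta_0$-balanced, and $a_{\rm tot}=\Theta(A)$.

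Suppose the answer is no. Sets avoiding $o$ have nonpositive value because of the added arcs. For sets containing $o$, (P4) covers $|y|\le\tau_0$. For $|y|>\tau_0$, (P1) and (P3) bound the value by

$$A\tau_0^2/10+A\tau_0|y|/10-Ay^2/2<0.$$

If the answer is yes, (P4) gives a closed set of value at least $\gamma A\tau_r^2/2$.

Apply Lemma 4.2, multiply the weights by $W$, and set $\rho_0=2\Gamma W$. The relative gap is $\Omega(\gamma\tau_r^2)=\Omega(B^{-2r-45})$. Moreover, $A=\Theta(HB^{r+80})=O(n_0)$. The network has $\tilde O(A\tau_0/\mu_0)$ nodes and $O(B)$ times as many arcs, so all steps fit in the stated time. □

**Theorem 7.2** (Main theorem) *Assume Hypothesis 3.1, and fix $\eta>0$. Consider bounded-degree directed graphs with $n$ vertices, and let $\varepsilon=n^{-\theta}$ for a fixed $\theta$. No bounded-error algorithm finds a $(1+\varepsilon)$-approximate DDS*

1. *in time $O((n\varepsilon^{-1/2})^{1-\eta})$, for $0<\theta\le2$ and integer weights at most $\varepsilon^{-1/2}$; or*
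2. *in time $O((n\varepsilon^{-1/3})^{1-\eta})$, for $0<\theta\le3/2$ and unweighted graphs.*

*In particular, exact DDS on such graphs has no $O(n^{2-\eta})$-time algorithm for weights at most $n$, and no $O(n^{3/2-\eta})$-time algorithm without weights.*

*Proof* Suppose that such an approximation algorithm exists. We may assume $\eta\le1$. Let $\nu=1/2$ in the first case and $\nu=1/3$ in the second, and fix $r\ge330/\eta$.

Given tables with $L$ rows, choose $B$ so that $n=\lceil B^{(2r+170)/\theta}\rceil$ is $\Theta(L)$. Then $\varepsilon=\Theta(B^{-2r-170})$. In both cases,

$$n_0=o(n),\qquad n_0\varepsilon^{-\nu}=O(B^{2r+165}).$$

Split each table into groups of $B^r/2$ rows, and apply Theorem 7.1 to every pair of groups. The resulting $O(L^2B^{-2r})$ graphs share the threshold $\rho_0$ and obey the weight restriction. Pack them into $O(L^2B^{-2r}n_0/n)$ disjoint unions, each padded with isolated vertices to have $n$ vertices.

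By the Cauchy–Schwarz inequality, the maximum density of a disjoint union is the largest maximum density of its parts. Since $\varepsilon$ is smaller than the gap, an approximate solution has density above $\rho_0$ exactly when some part is a yes-instance.

We repeat each call $O(\log L)$ times to control errors. Since $n\ge B^r$, all calls together take time

$$O\big(L^2B^{165}n^{-\eta}\log L\big)=O\big(L^{2-\eta/2}\log L\big).$$

Building the graphs takes $O(L^2/B)$ time. As $B=L^{\Theta(1)}$, the total time is truly subquadratic, and formulas of size $B^\zeta=L^{\Omega(1)}$ are allowed. This contradicts Hypothesis 3.1.

The statements on exact DDS follow by taking $\theta=2$ and $\theta=3/2$. □

**Comparison with ratio pruning** Theorem 7.2 makes no assumption about how an algorithm works. It covers algorithms that skip ratios, shrink the graph or share work among LPs. It also bounds the total work of parallel implementations. Under the hypothesis, none of these techniques can give on all inputs the small overhead observed on real graphs in [18].

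## 8 Conclusion

We reduced joins with small formula predicates to the DDS problem. Under the nested-loop hypothesis, this determines the exponent of approximate DDS on sparse weighted graphs for every $\varepsilon=n^{-\theta}$ with $0<\theta\le2$. Solving about $1/\sqrt\varepsilon$ biased problems independently is optimal up to subpolynomial factors. The reduction also gives a conditional polynomial separation between the exact directed and undirected problems on unweighted graphs.

We have not matched the exact lower bounds with algorithms. For unweighted approximation, the gap between $\varepsilon^{-1/3}$ and $\varepsilon^{-1/2}$ also remains open.

## 9 Appendix

### 9.1 Proof of Lemma 4.2

For any two side sizes within a factor two of each other, one can build in linear time a bipartite multigraph with bounded degree and edge expansion bounded below. It suffices to take an explicit expander [10] and merge vertices in groups of bounded size. Scale its weights by an integer so that every cut has weight at least eight times the size of its smaller side. Let the integer $\Gamma\ge8$ bound the weighted degrees, and put $\eta_0=1/(10\Gamma)$.

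Replace node $u$ by a gadget with $a_u$ left and $b_u$ right vertices. All edges go from left to right. An arc $u\to v$ of capacity $k$ becomes $2\Gamma k$ unit edges from the gadget of $u$ to that of $v$. By balance, all these edges can be chosen vertex-disjoint.

Let $k_u$ be the total capacity leaving $u$. The gadget of $u$ receives internal weight $\Gamma(e_u-2k_u)$, divided as evenly as possible among the vertices of each side in units of $1/W$. To achieve this, first insert the expander. The remaining degree demands lie in $[\Gamma-2,2\Gamma+2]$. Meet them by repeatedly joining the first unsatisfied vertices of the two sides with as much weight as possible. This adds boundedly many edges at each vertex. All final weighted degrees lie in $[2\Gamma-3,2\Gamma+3]$.

For claim 1, suppose $\rho(S,T)>2\Gamma$. We may assume that $S$ contains only left vertices and $T$ only right vertices. Put $t=\sqrt{|T|/|S|}$. The degree bound gives $\max(t,1/t)\le1+3/(2\Gamma)$. Keeping $t$ fixed, consider

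$$\Phi(S,T)=\omega(S,T)-\Gamma(t|S|+|T|/t)>0.$$

The function $\Phi$ is a sum of vertex terms $\deg(v)/2-\Gamma t^{\pm1}$, minus half the weight of the cut around $S\cup T$. Each vertex term has absolute value at most 3.

Move each gadget wholly to the side of this cut that contains its majority. Moving $k$ vertices gains at least $4k$ from the expander and loses at most $3k+k/2$ elsewhere. We end with a union of gadgets, corresponding to a node set $X$. Since $t\ge1/2$,

$$0<\Phi=\frac\Gamma t\Big(\sum_{u\in X}P_u(t)-2t\operatorname{cap}(X)\Big)\le\frac\Gamma t\operatorname{val}_t(X).$$

This proves claim 1.

For claim 2, let the labels of $X$ sum to $et-at^2-b$. Then $e\ge2\sqrt{ab}+g/2$ and $\sqrt{ab}\le2a_{\rm tot}$. The corresponding gadgets have density $\Gamma e/\sqrt{ab}$, as required.

If $W=1$, replace each vertex by $3\Gamma$ copies and each edge of weight $k$ by a simple $k$-regular bipartite graph. Taking all copies of a pair preserves its density. Conversely, consider a pair containing a fraction $x_v$ of the copies of each $v$. It spans at most $3\Gamma\sum_{uv}\omega(uv)\min(x_u,x_v)$ edges. Its value of $\Phi$ is thus at most $3\Gamma$ times the average of $\Phi$ over the level sets of $x$. Both claims are preserved. □

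### 9.2 Proof of Lemma 5.1

Write $\tau=\tau_r$. In the weighted case, the lattice vectors $t/W$, $\ t(t_0-t)$ and $\lfloor W/t_0\rfloor t/W-1$ are independent and have norm at most 3. Hence every $t_0$ is good.

In the unweighted case, we use the classical counting argument for the quadratic case of Mahler's problem (see [24]). Here $\det\Lambda=1/\tau$. Put $h=\tau^{-1/3}/B$. If all nonzero lattice vectors have norm greater than $h$, then the LLL basis has norms at most $3/(\tau h^2)\le H/6$, and $t_0$ is good.

Otherwise, some nonzero integer polynomial $P=c_2t^2+c_1t+c$ with coefficients $O(h)$ satisfies $|P|\le\xi:=2h\tau$ on $[t_0,t_0+\tau)$. It suffices to show that the union of the sets $\{t\in[1,3]:|P(t)|\le\xi\}$, over all such $P$, has measure $o(1)$. Let $\Delta=c_1^2-4c_2c$.

Suppose first that $\Delta\ne0$. On the set in question, $(P')^2=\Delta+4c_2P=\Delta+o(1)$. The set is therefore empty if $\Delta<0$, and it has measure $O(\xi/\sqrt\Delta)$ if $\Delta>0$.

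For fixed $c_2\ne0$ and $c_1$, the discriminants form a progression with $O(h)$ terms and difference $4|c_2|$. The sum of $\Delta^{-1/2}$ over its positive terms is $O(1+\sqrt{h/|c_2|})$. Summing over $c_2$ and $c_1$ gives $O(h^2)$. The polynomials with $c_2=0$ also contribute $O(h^2)$. The total measure is $O(\xi h^2)=O(B^{-3})$.

If $\Delta=0$, then $P$ is a nonzero integer multiple of $(qt-k)^2$ for integers $k$ and $1\le q=O(\sqrt h)$, since nonzero constants exceed $\xi$. Hence $qt$ is within $\sqrt\xi$ of an integer. For each $q$, this happens on a set of measure $O(\sqrt\xi)$. The total is $O(\sqrt{h\xi})=o(1)$. □
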